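# Lottery Tickets from Magnitude Pruning: Convergence on Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The lottery ticket procedure trains a network, keeps the weights of largest magnitude, and resets them to their initial values. The resulting subnetwork is often observed to match the dense network, but existing proofs of the lottery ticket hypothesis build their subnetworks by other means. We analyze the procedure itself for wide networks of any depth, with fixed input and output layers, trained on arbitrary data by Adam, AdamW or clipped gradient descent. We treat each pruned layer as a graph and compare it with a graphon in operator norm. The mask converges to a constant graphon, as a random mask would. The surviving initial weights, however, approach a multiple of the update learned by the dense network, up to noise that we bound. We deduce that, after enough weight decay or from a small initialization, the ticket approximates the trained function before any retraining, and inherits its neural tangent kernel and spectrum. The signs of the initial weights suffice, while the same mask with fresh weights fails. For small uniform initialization and bounded activations, the sparsity attained is optimal among all subnetworks up to a constant factor.

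## 1. Introduction

Trained neural networks can usually be pruned to a small fraction of their weights. The lottery ticket hypothesis of Frankle and Carbin (2019) asserts that a good sparse network is already present at initialization. Trained alone, for no more iterations than the dense network, it should reach the same test performance. Their evidence comes from a specific procedure: train the dense network, prune by magnitude, and rewind the survivors to their initial values.

Three observations about these *tickets* call for an explanation. They stop working when the surviving weights are redrawn (Frankle and Carbin, 2019). They keep working when only the initial signs are retained. They also predict far better than chance before they are trained (Zhou et al., 2019).

Theory has shown that large random networks contain accurate subnetworks, but it finds them by matching weights or solving subset-sum problems. To our knowledge, there is no deep nonlinear network for which the procedure of Frankle and Carbin is proved to return a winning ticket. The obstacle is that the mask depends on the initial weights through the whole training run. This dependence cannot be neglected, since redrawing the weights destroys the ticket.

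We approach the problem with an idea from graph machine learning. Krishnagopal and Ruiz (2023) compare a neural network on a large graph with a network on a graphon. They propagate an operator-norm bound through the layers by induction, and conclude that the neural tangent kernel (NTK) and its spectrum converge. A pruned layer is also a large graph, with signed edges. We identify its graphon, and find that it is a multiple of the update learned by the dense network. The ticket and the trained network then approximate the same graphon network, so function, kernel and learning dynamics transfer from one to the other.

### 1.1. Contributions

We first determine the graphons of the mask and of the rewound weights (Thm. 5.1). The bound is uniform over all updates that the optimizer could produce, which removes the dependence problem.

We then prove that magnitude pruning finds winning tickets, together with the three observations above (Thm. 5.2, Cor. 5.3). This covers standard Gaussian initialization with weight decay, and small uniform initialization without it. In the second case we give a matching lower bound on the density (Prop. 5.4).

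Finally, we show that the ticket has the NTK and the spectrum of the *trained* network (Thm. 5.5), and that retraining it resumes the dense training where it stopped (Thm. 5.6).

## 2. Related Work

**Lottery tickets.** Malach et al. (2020) proved that a random network contains a subnetwork approximating any sufficiently smaller target. Orseau et al. (2020) and Pensia et al. (2020) reduced the required overparametrization to a logarithmic factor. None of these constructions uses magnitude pruning.

Magnitude pruning has been analyzed for linear models (Elesedy et al., 2020) and for a single hidden neuron (Gadhikar and Burkholz, 2024). Zhang et al. (2021) study one-hidden-layer networks given a suitable mask.

The closest antecedents of our results are empirical. Zhou et al. (2019) proposed that masking acts as a form of training, and Evci et al. (2022) observed that tickets relearn the solution from which they were pruned. Thm. 5.1 is a quantitative form of both proposals.

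**Graphons and tangent kernels.** The NTK is due to Jacot et al. (2018), and graphon neural networks to Ruiz et al. (2020). Our Lemma B.1 and the passage from kernels to spectra follow Krishnagopal and Ruiz (2023). Yang and Wang (2023) derive the NTK of randomly pruned networks.

Pham et al. (2025) conjectured that pruning masks converge to graphons, and associated an NTK with the limit. Pham et al. (2026) proved such convergence for a class of methods that prune at initialization. We prove it for magnitude pruning after training. We also show that this limit does not determine the kernel of a ticket, since one mask gives different kernels with the original and with redrawn weights.

**Quantization and sparsification.** The expectation computed in our proof is that of a dithered quantizer (Gray and Stockham, 1993), with the initial weight as the dither. Random sparsification and quantization are known to preserve a matrix in operator norm (Achlioptas and McSherry, 2007). In those results the randomness is independent of the matrix, whereas here the matrix is computed from it. Our splitting of test vectors into flat and peaked parts is in the spirit of Friedman, Kahn and Szemerédi (1989).

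## 3. Dense, Pruned and Graphon Neural Networks

We identify vectors in $\mathbb R^n$ with step functions on $[0,1]$. Thus
$$\langle u,v\rangle=\tfrac1n\sum_i u_iv_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_1=\tfrac1n\sum_i|u_i|.$$
An $n\times n$ matrix $A$ induces a step function on $[0,1]^2$, whose integral operator is $T_A=A/n$. We call it a graphon when its entries are bounded independently of $n$, allowing signs and asymmetry.

We write $\|A\|$ for the operator norm of $T_A$, $\|A\|_{\rm HS}^2=n^{-2}\sum A_{ij}^2$, and $\|\cdot\|_\infty$ for the largest absolute entry. Then $\|A\|\le\|A\|_{\rm HS}\le\|A\|_\infty$. If $|A|\le A'$ entrywise, then $\|A\|\le\|A'\|$. The entrywise product is $\circ$, and $\mathbf 1$ is the all-ones matrix.

### 3.1. Dense Networks

A network of width $n$ with weights $W=(W_1,\dots,W_L)$ computes
$$h_0=\psi(x),\qquad z_l=T_{W_l}h_{l-1},\qquad h_l=\sigma(z_l),\qquad f(x;W)=\langle a,h_L\rangle. \tag{1}$$
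The embedding $\psi(x)\in[-1,1]^n$ and the readout $a\in[-1,1]^n$ are arbitrary and are not trained. The activation $\sigma$ is 1-Lipschitz with $\sigma(0)=0$. At its kinks, $\sigma'$ may take any value in $[-1,1]$. The backpropagated signals are
$$q_L=a,\qquad \delta_l=\sigma'(z_l)\circ q_l,\qquad q_{l-1}=T_{W_l^\top}\delta_l .$$

The initial weights are $W_l^0=\alpha\sqrt n\,G_l$ with $0<\alpha\le2$. The entries of the $G_l$ are i.i.d., either standard Gaussian or uniform on $[-1,1]$. The weights in the usual sense are $W_l/n$, so $\alpha=1$ is the standard fan-in initialization.

Training takes $N$ steps on minibatches of size $m$, and we put $r=mN$. The derivative of the loss $\ell(f,y)$ in $f$ satisfies $|\ell'|\le c_0(1+|f|)$. At step $k$, each layer is updated by
$$\Gamma^k_l=\frac1m\sum_{b=1}^m\ell'(f(x_b),y_b)\,\delta_l(x_b)h_{l-1}(x_b)^\top,\qquad W_l^k=(1-\lambda_k)W_l^{k-1}-Q_k(\Gamma_l^1,\dots,\Gamma_l^k). \tag{2}$$
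Here $\lambda_k\in[0,1)$ is the weight decay. The function $Q_k:\mathbb R^k\to\mathbb R$ is deterministic, acts entrywise, and is $n^{c_0}$-Lipschitz in the maximum norm. We assume that the optimizer has a *budget* $B\ge2$, independent of $n$:
$$\sum_{j\le k}\sup|Q_j|\prod_{j<i\le k}(1-\lambda_i)\le B\qquad\text{for all }k.$$

This class contains gradient descent with entrywise clipping, Adam and AdamW. For the last two, $Q_k=\eta\hat m_k/(\sqrt{\hat v_k}+\epsilon_0)$. If the moment parameters satisfy $\mu_1^2<\mu_2<1$, Cauchy–Schwarz gives $|\hat m_k|\le c\sqrt{\hat v_k}$ with $c=c(\mu_1,\mu_2)$. Hence $|Q_k|\le c\eta$, and $Q_k$ is $\eta(1+c)/\epsilon_0$-Lipschitz.

With constant decay $\lambda$, one can take $B=\max(2,c\eta/\lambda)$ *for every $N$*. The learning rate on the usual weights is $\eta/n$, which is the feature-learning scaling for Adam (Yang and Littwin, 2023).

Unrolling (2) gives
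$$W_l^N=\beta W_l^0+\Delta_l,\qquad \beta=\prod_{k\le N}(1-\lambda_k),\qquad \|\Delta_l\|_\infty\le B. \tag{3}$$
The learned update $\Delta_l$ is therefore a graphon. We call $f(\cdot\,;\Delta)$ the *graphon network*.

### 3.2. Pruned Networks

Fix a density $p$ with $pn^2$ an integer. The mask $M_l\in\{0,1\}^{n\times n}$ selects the $pn^2$ entries of $W_l^N$ of largest magnitude, with ties broken arbitrarily. The *ticket* and the *control* have weights
$$W_l^{\rm tic}=M_l\circ W_l^0,\qquad W_l^{\rm con}=M_l\circ\widetilde W_l^0,$$
where $\widetilde W^0$ is a fresh, independent initialization.

Let $g$ have the law of an entry of $G_l$, with density $\pi$. Define $t,\kappa,\nu$ by
$$\mathbb P(|g|>t)=p,\qquad \kappa=2t\pi(t),\qquad \nu=\mathbb E\big[g^2\,\mathbb I(|g|>t)\big].$$
In the Gaussian case $\nu=p+\kappa$. In the uniform case $t=\kappa=1-p$ and $t^2p\le\nu\le p$. The *sign ticket* has weights $\alpha\sqrt n\,t\,M_l\circ\operatorname{sign}(G_l)$. We also use the mask $M_l^0=\mathbb I(|G_l|>t)$, which involves no training.

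The size of the update relative to what remains of the initialization, and our error rate, are
$$\rho=\frac{B}{\alpha\beta\sqrt n}\ \ge\ \frac1{\sqrt n},\qquad \varepsilon=\rho+\Big(\frac{r\log n}{\rho n}\Big)^{1/3}. \tag{4}$$

**Standing assumptions.** We let $n\to\infty$ with $L,B,c_0$ fixed and $\varepsilon\to0$. This holds, for example, when $\alpha,\beta,r$ are fixed. In the Gaussian case $p\in(0,1)$ is fixed. In the uniform case $p$ may depend on $n$, with $6\rho\le p\le1/2$.

"With high probability" (w.h.p.) means with probability tending to one. Constants $C$ depend only on $L,B,c_0$ unless stated otherwise.

*Table 1. Notation.*

| Variable | Description |
|---|---|
| $\alpha$ | Scale of the initialization |
| $\beta$ | Fraction of it left by weight decay |
| $\Delta_l$ | Learned update |
| $M_l$, $p$ | Magnitude mask and its density |
| $t$, $\kappa$ | Pruning threshold and gain |
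| $\varepsilon$ | Finite-width error |

## 4. Dense and Pruned Neural Tangent Kernel

The derivative of $f$ with respect to the usual weight $[W_l]_{ij}/n$ is $[\delta_l]_i[h_{l-1}]_j/n$. If only the entries selected by masks $M$ are trainable, the NTK is
$$\Theta(x,x';W,M)=\sum_{l=1}^L\Big\langle\delta_l(x)\circ\delta_l(x'),\ T_{M_l}\big(h_{l-1}(x)\circ h_{l-1}(x')\big)\Big\rangle. \tag{5}$$
We normalize by the density and write
$$\Theta^{\rm den}=\Theta(\cdot,\cdot;W^N,\mathbf 1),\qquad \Theta^{\rm tic}=p^{-1}\Theta(\cdot,\cdot;W^{\rm tic},M),\qquad \Theta^{\rm con}=p^{-1}\Theta(\cdot,\cdot;W^{\rm con},M).$$
Given a probability measure $\mu$ on inputs, each kernel defines a positive semidefinite operator of finite rank on $L^2(\mu)$. We denote its eigenvalues by $\theta_1\ge\theta_2\ge\cdots$.

## 5. The Ticket Converges to the Trained Network

Our first result identifies the two graphons of a pruned layer. It is proved in Appendix A.

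**Theorem 5.1.** *W.h.p. the following hold for every layer $l$.*

*(a) Every row and column of $M_l$ has at most $4pn$ ones, and $\|p^{-1}M_l-\mathbf 1\|\le C_*\varepsilon$.*

*(b) The entries whose selection was changed by training satisfy*
$$\Big\|(M_l-M_l^0)\circ W_l^0-\frac\kappa\beta\Delta_l\Big\|\le\frac{C_*\varepsilon}\beta .$$

*(c) The ticket satisfies*
$$\Big\|W_l^{\rm tic}-\frac\kappa\beta\Delta_l\Big\|\le C\alpha\sqrt\nu+\frac{C_*\varepsilon}{\beta},$$
*and so does the sign ticket.*

*Here $C_*$ depends only on $L,B,c_0$ and, in the Gaussian case, on $p$.*

The mechanism is as follows. Training moves each weight very little compared with its initial size, so it changes the selection only for a fraction $O(\rho)$ of the weights, those near the threshold. Where $\Delta_{ij}>0$, it admits positive weights and expels negative ones. Both changes raise the rewound weight. The changed entries are rare but large, and they form a sparse signed graph with graphon $(\kappa/\beta)\Delta$.

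We apply this in two settings, each with an error level $\gamma$.

* **Setting A (weight decay).** The initialization is Gaussian, for instance with $\alpha=1$, and $\beta\le0.4$ is fixed. The density is determined by $\kappa=\beta$ and $t\ge1$. Put $\gamma=\sqrt\beta$.
* **Setting B (small initialization).** The initialization is uniform and there is no weight decay. Put $\gamma=\alpha+p+\varepsilon$.

In Setting A we have $p\le\beta$. For AdamW with fixed hyperparameters, $\beta=(1-\lambda)^N$ while $B$ does not depend on $N$. Both the density and the error then decay exponentially in the training time.

The next theorem is the main result. It and the two statements after it are proved in Appendix B.

**Theorem 5.2.** *In Settings A and B, w.h.p. the following hold simultaneously for all $V=(V_1,\dots,V_L)$ with $\|V_l\|_\infty\le B$ and all $s\in[0,1]$:*
$$\sup_x\big|f(x;W^{\rm tic}+M\circ V)-f(x;W^N)\big|\le C\gamma, \tag{6}$$
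$$\sup_x\big|f(x;sW^{\rm con}+M\circ V)\big|\le C\gamma. \tag{7}$$
*The bound (6) also holds for the sign ticket.*

With $V=0$, (6) says that the ticket matches the trained network on every input after zero iterations. It therefore matches its test risk up to $O(\gamma)$, for every test distribution and Lipschitz loss. In Setting B, the iterates of retraining with the original optimizer have the form $W^{\rm tic}+M\circ V$, so the match persists. In both settings, (7) says that the control stays near the zero function throughout retraining with the original optimizer.

For ReLU networks the density does not need to be tuned to the weight decay.

**Corollary 5.3.** *Let $\sigma$ be the ReLU, let the initialization be Gaussian, and fix any $p\in(0,1)$ and $\beta\in(0,1]$. W.h.p.,*
$$\sup_x\big|(\beta/\kappa)^Lf(x;W^{\rm tic})-f(x;W^N)\big|\le C_p\beta,$$
*where $C_p$ depends only on $p,L,B,c_0$. Hence the untrained ticket and the trained network assign the same sign to every input with $|f(x;W^N)|>C_p\beta$.*

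In Setting B the density can be as small as $6\rho$, which leaves $O(n^{3/2}/\alpha)$ weights per layer. For bounded activations, no pruning method does substantially better.

**Proposition 5.4.** *In Setting B, suppose $|\sigma|\le1$. For any masks $M'$ of density at most $p'$ and any $V$ with $\|V_l\|_\infty\le B$,*
$$\sup_x|f(x;M'\circ(W^0+V))|\le2Bp'/\rho .$$

Thus, if the trained function is of order one, every subnetwork that matches it has density $\Omega(\rho)$.

We next turn to the learning dynamics. The following theorem is proved in Appendix C.

**Theorem 5.5.** *In Settings A and B, suppose that $\sigma'$ is 1-Lipschitz. W.h.p.,*
$$\sup_{x,x'}\big|\Theta^{\rm tic}(x,x')-\Theta^{\rm den}(x,x')\big|\le C(\gamma+\varepsilon^4/p).$$
*The same bound holds for $\sup_j|\theta_j(\Theta^{\rm tic})-\theta_j(\Theta^{\rm den})|$, for every $\mu$. If $L\ge3$, then $\sup_{x,x'}|\Theta^{\rm con}(x,x')|\le C\gamma$.*

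The term $\varepsilon^4/p$ tends to zero in Setting A, and in Setting B whenever $r\le n^{1/9}$. The ticket therefore starts with the kernel that the dense network acquired by training. The control has the same mask, but its kernel is near zero.

The factor $1/p$ in these kernels suggests dividing the learning rate by the density, as proposed by Dey et al. (2024). With that choice, the ticket resumes the dense training. The proof is in Appendix D.

**Theorem 5.6.** *In Setting A, suppose that $\sigma'$ is 1-Lipschitz and $\ell'$ is $c_0$-Lipschitz in $f$. Fix $K$ steps of an optimizer of the form (2), with budget $B$, whose batch size and Lipschitz constant $\Lambda$ do not depend on $n$. Run it from $W^N$. On the same minibatches, run it from $W^{\rm tic}$ and from $W^{\rm con}$ with $Q_k$ replaced by $p^{-1}M_l\circ Q_k$. Let $f_k^{\rm den},f_k^{\rm tic},f_k^{\rm con}$ be the resulting functions. W.h.p.,*
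$$\max_{k\le K}\sup_x|f_k^{\rm tic}(x)-f_k^{\rm den}(x)|\le C'\sqrt\beta .$$
*If $L\ge2$ and $Q_k(0)=0$ for all $k$, then also $\max_{k\le K}\sup_x|f_k^{\rm con}(x)|\le C'\sqrt\beta$. Here $C'$ depends only on $L,B,c_0,K,\Lambda$.*

## 6. A Worked Example

The results above hold whatever the dense network learns. Here we give a case in which it provably fits the data. The convergence argument is standard (cf. Chen et al., 2022).

Take Setting B with $L=1$, $a\in\{\pm1\}^n$, and a 1-Lipschitz $\sigma'$ with values in $[c,1]$, $c>0$. Take $m$ inputs whose Gram matrix $(\langle\psi(x_b),\psi(x_{b'})\rangle)$ is at least $\omega I$, with arbitrary labels $y_b=\pm1$. The numbers $m,c,\omega$ are fixed.

Let $\mathcal L=\frac1{2m}\sum_b(f(x_b)-y_b)^2$. Its gradient for $\|\cdot\|_{\rm HS}$ is the matrix $\Gamma$ in (2). Applying the Gram bound to each row of $\Gamma$ gives
$$\|\Gamma\|_{\rm HS}^2\ge 2\omega c^2\mathcal L/m .$$
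Each $f(x_b;\cdot)$ is 1-Lipschitz with a 1-Lipschitz gradient, so
$$\|\Gamma(W+V)-\Gamma(W)\|_{\rm HS}\le\big(1+\sqrt{2\mathcal L(W)}\big)\|V\|_{\rm HS}.$$
Also $\|\Gamma\|_\infty\le\sqrt{2\mathcal L}$.

W.h.p. $\|W_1^0\|\le6$ (Appendix A), so initially $\sqrt{2\mathcal L}\le7$. A gradient step of size $1/8$ then lowers $\mathcal L$ by at least $\|\Gamma\|_{\rm HS}^2/16\ge\omega c^2\mathcal L/(8m)$, and clipping at level 7 is never active. Any fixed target loss $\mathcal L_*>0$ is thus reached in a number of steps independent of $n$ and $\alpha$.

Now choose $\alpha=1/\log n$ and $pn^2=\lceil6\rho n^2\rceil$. The ticket keeps $O(n^{3/2}\log n)$ of the $n^2$ weights. By Thm. 5.2, its loss is at most $\mathcal L_*+o(1)$ before and throughout retraining. The loss of the control remains $1/2+o(1)$.

## 7. Conclusions

In a wide network, magnitude pruning followed by rewinding records the learned update in the signs of the surviving weights. Comparing the ticket and the trained network with a common graphon network shows that they share their function, tangent kernel and subsequent training, up to an error that vanishes with $\gamma$ as the width grows. In the settings considered, this proves the lottery ticket hypothesis for the procedure with which it was proposed.

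The results concern one-shot, layerwise pruning of networks without biases, with a fixed embedding and readout. They require the update to be entrywise small compared with what remains of the initialization. They do not cover iterative pruning, or training so long at a fixed width that $\rho$ exceeds one.

## A. Proof of Graphon Convergence

We use two published bounds on an $n\times n$ matrix $X$ with independent centered entries. Recall that its spectral norm is $n\|X\|$.

* **(R1)** (Bandeira and van Handel, 2016, Sec. 3.) Suppose the entries are all bounded by 1, or all Gaussian with variance at most 1. If the variances in each row and each column sum to at most $s^2$, then $n\|X\|\le C_0(s+\sqrt{\log n})$ with probability at least $1-n^{-2}$, where $C_0$ is absolute.
* **(R2)** (Yin et al., 1988.) If the entries are i.i.d. from a fixed law with variance $s^2$ and finite fourth moment, then $\sqrt n\|X\|\to2s$ in probability.

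By (R2), w.h.p. $\|W_l^0\|\le3\alpha$ for all $l$, and so $\|W_l^k\|\le6+B$ throughout training. The vectors $\ell'\delta_l$ and $h_{l-1}$ in (2) then have norm at most $C$. Their entries are therefore at most $C\sqrt n\le n$ in absolute value.

Call a sequence of gradients *admissible* if each has the form $\frac1m\sum_{b\le m}u_bv_b^\top$ with $u_b,v_b\in[-n,n]^n$. We have just seen that the actual gradients are admissible w.h.p.

**Lemma A.1.** *There is a deterministic set $\mathcal N$ of matrices with entries in $[-B,B]$ and $\log|\mathcal N|\le Crn\log n$, with the following property. For every admissible sequence, the update $\Delta$ and each matrix $Q_k(\Gamma^1,\dots,\Gamma^k)$ are within $n^{-2}$ of $\mathcal N$ in $\|\cdot\|_\infty$.*

*Proof.* An admissible sequence is described by $2rn$ numbers in $[-n,n]$. Round them toward zero to multiples of $n^{-c_0-5}$. Each entry of a gradient changes by at most $2n^{-c_0-4}$, and each entry of $Q_k$ by at most $2n^{-4}$.

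Since $\varepsilon\to0$, we have $N\le r\le n$ for large $n$. Hence each entry of $\Delta$ changes by at most $2n^{-3}$. Let $\mathcal N$ consist of the matrices $\Delta$ and $Q_k$ produced by the rounded sequences. ∎

*Proof of Thm. 5.1.* Fix a layer and drop its index. In the Gaussian case, the constants in Steps 1–4 and in the proofs of (a) and (b) may depend on $p$.

Put $S=\Delta/(\alpha\beta\sqrt n)$, so that $\|S\|_\infty\le\rho$ and $W^N$ is a positive multiple of $G+S$. There is a threshold $\tau$ with
$$\mathbb I(|G+S|>\tau)\le M\le\mathbb I(|G+S|\ge\tau).$$
For large $n$, the window $I=[t-3\rho,t+3\rho]$ lies in $(0,\infty)$. On it, $\pi$ is Lipschitz and bounded above and below by positive constants.

**Step 1: only entries in the window change.** If $\tau>t+2\rho$, then at least $pn^2$ entries satisfy $|G_{ij}|>t+\rho$. If $\tau<t-2\rho$, then at most $pn^2$ entries satisfy $|G_{ij}|>t-\rho$. Either event requires a binomial count to deviate from its mean by at least $c\rho n^2\ge cn^{3/2}$.

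By Hoeffding's inequality, w.h.p. $|\tau-t|\le2\rho$. Consequently
$$|M-M^0|\le Z:=\mathbb I(|G|\in I).$$
The entries of $Z$ are i.i.d. with mean $\bar z\le C\rho$. By (4), $r\log n/n\le\rho\varepsilon^3$. So (R1) gives, w.h.p.,
$$\|Z-\bar z\mathbf 1\|\le C\Big(\sqrt{\rho/n}+\sqrt{\log n}/n\Big)\le C\rho\varepsilon. \tag{8}$$

Also $M\le\mathbb I(|G|\ge t-3\rho)$, and the latter matrix has i.i.d. entries of mean at most $2p$. Since $pn\ge\sqrt n$, Chernoff's inequality gives the row and column bounds in (a).

**Step 2: the expected change.** Let $w(z)$ be one of the functions $1$, $z$, $t\operatorname{sign}(z)$. For deterministic $|s|\le\rho$ and $|\tau'-t|\le2\rho$,
$$\mathbb E\,w(g)\big[\mathbb I(|g+s|>\tau')-\mathbb I(|g|>t)\big]=\int_{\tau'-s}^tw(z)\pi(z)\,dz+\int_{\tau'+s}^tw(-z)\pi(z)\,dz, \tag{9}$$
with oriented integrals. Both ranges lie in $I$, so replacing the integrands by their values at $t$ costs $O(\rho^2)$. Thus (9) equals $\kappa s+O(\rho^2)$ for the two odd choices of $w$. For $w=1$ it equals $2\pi(t)(t-\tau')+O(\rho^2)$.

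Accordingly, let $Y=\kappa S$ for odd $w$, and $Y=2\pi(t)(t-\tau)\mathbf 1$ for $w=1$. Define
$$E=(M-M^0)\circ w(G)-Y.$$
By Step 1, $|E|\le C(Z+\rho\mathbf 1)$ entrywise. We claim that w.h.p.
$$\|E\|\le C\rho\varepsilon. \tag{10}$$

**Step 3: flat test vectors.** Call $\xi$ *flat* if $\|\xi\|\le1$ and $\|\xi\|_\infty\le1/\varepsilon$. Consider all quadruples $(S',\tau',\xi,\zeta)$ in which:

* $S'\in(\rho/B)\mathcal N$;
* $\tau'$ lies in a fixed grid of spacing at most $n^{-2}$, with $O(n^2)$ points, in $[t-2\rho,t+2\rho]$;
* $\xi,\zeta$ are flat, with entries in $n^{-2}\mathbb Z$.

Since $1/\varepsilon\le\sqrt n$, there are at most $e^{H/2}$ quadruples, where $H=C_1rn\log n$ for a large constant $C_1$. Note that $H\le C_1\rho\varepsilon^3n^2$.

Fix a quadruple, and put $M'=\mathbb I(|G+S'|>\tau')$ and $D=(M'-M^0)\circ w(G)$. The entries of $D$ are independent, and $|D|\le CZ$. Hence $\langle\xi,T_{D-\mathbb ED}\zeta\rangle$ is a sum of independent centered terms, each bounded by $C\varepsilon^{-2}n^{-2}$. Their total variance is at most
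$$C\rho\, n^{-4}\sum_{i,j}\xi_i^2\zeta_j^2\le C\rho/n^2 .$$
By Bernstein's inequality, with probability at least $1-2e^{-H}$,
$$|\langle\xi,T_{D-\mathbb ED}\zeta\rangle|\le C\Big(\frac{\sqrt{\rho H}}n+\frac H{\varepsilon^2n^2}\Big)\le C\rho\varepsilon. \tag{11}$$

Next, let $J$ count the entries with $\big||G_{ij}+S'_{ij}|-\tau'\big|\le2n^{-2}$. Since $\pi\le1/2$, it is a sum of independent indicators with $\mathbb EJ\le4$. Thus $\mathbb Ee^J\le e^7$ and $\mathbb P(J\ge H)\le e^{7-H}$. By a union bound, w.h.p. both (11) and $J<H$ hold for all quadruples.

On this event, use Lemma A.1 to choose $S'$ and $\tau'$ within $n^{-2}$ of the actual $S$ and $\tau$. Below, $\mathbb ED$ is the deterministic matrix associated with this pair. We have
$$E=(D-\mathbb ED)+(\mathbb ED-Y)+(M-M')\circ w(G).$$
We test each term against flat grid vectors.

* The first term is bounded by (11).
* By Step 2, the second has entries $O(\rho^2+n^{-2})=O(\rho\varepsilon)$.
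* The third is supported on the fewer than $H$ entries counted by $J$, where $|w(G)|\le C$. It contributes at most $CH/(\varepsilon^2n^2)\le C\rho\varepsilon$.

Rounding arbitrary flat vectors toward zero keeps them flat. Because $\|E\|_\infty\le C$, it changes $\langle\xi,T_E\zeta\rangle$ by $O(n^{-2})$. Therefore $|\langle\xi,T_E\zeta\rangle|\le C\rho\varepsilon$ for all flat $\xi,\zeta$.

**Step 4: general test vectors.** Let $\|\xi\|,\|\zeta\|\le1$. Write $\xi=\xi'+\xi''$, where $\xi''$ retains the entries larger than $1/\varepsilon$ in absolute value. Then $\xi'$ is flat and $\|\xi''\|_1\le\varepsilon$. Split $\zeta$ in the same way. The entrywise bound on $E$ and (8) give
$$|\langle\xi'',T_E\zeta\rangle|\le C\big\langle|\xi''|,T_{Z+\rho\mathbf 1}|\zeta|\big\rangle\le C\rho\|\xi''\|_1\|\zeta\|_1+C\rho\varepsilon\le C\rho\varepsilon .$$
The same bound holds for $\langle\xi',T_E\zeta''\rangle$, and Step 3 handles $\langle\xi',T_E\zeta'\rangle$. This proves (10).

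**Step 5: conclusion.** For (b), take $w(z)=z$ and multiply (10) by $\alpha\sqrt n=B/(\beta\rho)$. Taking $w(z)=t\operatorname{sign}(z)$ gives the analogous bound for the sign ticket.

For (c), the matrix $M^0\circ w(G)$ has i.i.d. centered entries of variance at most $\nu$ when $w$ is odd. Use (R2) in the Gaussian case. In the uniform case, use (R1) and $n\nu\ge np/4\ge\sqrt n$. Either way, w.h.p. $\alpha\sqrt n\|M^0\circ w(G)\|\le C\alpha\sqrt\nu$ with an absolute constant. Adding (b) proves (c).

For (a), (R1) gives $\|M^0-p\mathbf 1\|\le C\sqrt{p/n}\le Cp\varepsilon$, because $pn\ge\rho n\ge\varepsilon^{-3}$. Together with (10) for $w=1$, this shows that $\|M-p'\mathbf 1\|\le Cp\varepsilon$ for some scalar $p'$. Testing against constant vectors gives $|p-p'|\le Cp\varepsilon$, and (a) follows. ∎

## B. Proof of Network Convergence

**Lemma B.1.** *Suppose that $\|\bar W_l\|_\infty\le R$, $\|W_l\|\le R$ and $\|W_l-\bar W_l\|\le d$ for all $l$. Denote the signals of $\bar W$ by bars. There is a constant $C_R$, depending only on $R$ and $L$, such that for every input:*

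*(i) $\|\bar h_l\|_\infty,\ \|\bar q_l\|_\infty,\ \|\bar\delta_l\|_\infty\le C_R$;*

*(ii) $\|z_l-\bar z_l\|,\ \|h_l-\bar h_l\|,\ |f-\bar f|\le C_Rd$;*

*(iii) if $\sigma'$ is 1-Lipschitz, then $\|\delta_l-\bar\delta_l\|\le C_Rd$.*

*Proof.* Part (i) follows from $\|T_Au\|_\infty\le\|A\|_\infty\|u\|_\infty$, $|\sigma(z)|\le|z|$ and $|\sigma'|\le1$.

Part (ii) follows by induction on $l$ from $h_0=\bar h_0$ and
$$\|h_l-\bar h_l\|\le\|z_l-\bar z_l\|\le R\|h_{l-1}-\bar h_{l-1}\|+d\|\bar h_{l-1}\| .$$

Part (iii) follows by downward induction from $q_L=\bar q_L$ and
$$\|\delta_l-\bar\delta_l\|\le\|q_l-\bar q_l\|+\|\bar q_l\|_\infty\|z_l-\bar z_l\|,\qquad \|q_{l-1}-\bar q_{l-1}\|\le R\|\delta_l-\bar\delta_l\|+d\|\bar\delta_l\|.\qquad∎$$

*Proof of Thm. 5.2.* In Setting A, the standard Gaussian tail bounds and $t\ge1$ give
$$\frac{\beta}{1+t^2}\le p\le\frac\beta{t^2}\le\beta, \tag{12}$$
so $\nu\le2\beta$. In Setting B, $\kappa/\beta=1-p$ and $\nu\le p$. By Thm. 5.1(c), w.h.p.
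$$\|W_l^{\rm tic}-\Delta_l\|\le d:=\begin{cases}C\sqrt\beta&\text{in Setting A},\\ C(\alpha\sqrt p+p+\varepsilon)&\text{in Setting B},\end{cases} \tag{13}$$
and the same holds for the sign ticket. In Setting A we used that $C_*\varepsilon/\beta\to0$. In both settings $d\le C\gamma$ and $p\le\gamma$. By (3),
$$\|W_l^N-\Delta_l\|\le3\alpha\beta\le C\gamma. \tag{14}$$

The row and column bounds in Thm. 5.1(a) and Schur's test give $\|M_l\|\le4p$. Hence $\|M_l\circ V_l\|\le4Bp$ for every allowed $V$. Applying Lemma B.1(ii) twice, with $\bar W=\Delta$, proves (6).

Conditionally on $M$, the entries of $W_l^{\rm con}/(\alpha\sqrt n)$ are independent and centered. Their variances sum to at most $4pn$ in each row and column. By (R1), w.h.p.
$$\|W_l^{\rm con}\|\le C\alpha\sqrt p\le C\gamma. \tag{15}$$
Lemma B.1(ii) with $\bar W=0$ proves (7). ∎

*Proof of Cor. 5.3.* By Thm. 5.1(c), w.h.p.
$$\|(\beta/\kappa)W_l^{\rm tic}-\Delta_l\|\le C\alpha\beta\sqrt\nu/\kappa+o(1)\le C_p\beta .$$
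Also $\|W_l^N-\Delta_l\|\le6\beta$. Apply Lemma B.1(ii) with $\bar W=\Delta$, and use that $f(x;sW)=s^Lf(x;W)$ for $s>0$. ∎

*Proof of Prop. 5.4.* The last layer has at most $p'n^2$ nonzero entries, each of size at most $\alpha\sqrt n+B\le2B/\rho$. Since $\|a\|_\infty,\|h_{L-1}\|_\infty\le1$, we get $|f|\le\|z_L\|_1\le2Bp'/\rho$. ∎

## C. Proof of Kernel and Spectrum Convergence

*Proof of Thm. 5.5.* We compare both kernels with the graphon kernel $\bar\Theta=\Theta(\cdot,\cdot;\Delta,\mathbf 1)$. Fix $x,x'$ and $l$, and let $d$ be as in (13).

Write each signal of the ticket as the corresponding signal of the graphon network plus an error. Expanding the products by their degree in the errors gives
$$\delta_l(x)\circ\delta_l(x')=P_0+P_1+P_2,\qquad h_{l-1}(x)\circ h_{l-1}(x')=R_0+R_1+R_2 .$$
By Lemma B.1,
$$\|P_0\|_\infty,\|R_0\|_\infty\le C,\qquad\|P_1\|,\|R_1\|\le Cd,\qquad\|P_2\|_1,\|R_2\|_1\le Cd^2 .$$

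The matrix $A=M_l/p$ has entries in $[0,1/p]$, and its rows and columns have averages at most 4. Therefore $T_A$ and its adjoint have norm at most

* $4$ on $L^2$ and on $L^\infty$,
* $2/\sqrt p$ from $L^2$ to $L^\infty$,
* $1/p$ from $L^1$ to $L^\infty$.

The eight terms $\langle P_i,T_AR_j\rangle$ with $(i,j)\ne(0,0)$ thus contribute at most
$$C\big(d+d^2+d^3/\sqrt p+d^4/p\big)\le C(d+d^4/p).$$
Here we used $d\le C$ and $d^3/\sqrt p\le d^2+d^4/p$.

By Thm. 5.1(a), $\langle P_0,T_AR_0\rangle$ differs by at most $CC_*\varepsilon$ from $\langle P_0,T_{\mathbf 1}R_0\rangle$, which is the $l$th term of $\bar\Theta$. For large $n$, this difference is at most $C\gamma$ in both settings.

It remains to bound $d^4/p$. In Setting A, (12) gives $d^4/p\le C\beta(1+t^2)\le C\sqrt\beta$, because $(1+t^2)\sqrt{2t\pi(t)}$ is bounded. In Setting B, $d^4/p\le C(p+\varepsilon^4/p)$. Summing over the layers,
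$$|\Theta^{\rm tic}-\bar\Theta|\le C(\gamma+\varepsilon^4/p).$$
The same computation with $A=\mathbf 1$ and (14) gives $|\Theta^{\rm den}-\bar\Theta|\le C\gamma$. This proves the first claim.

The operator norm of a kernel on $L^2(\mu)$ is at most its supremum, so Weyl's inequality gives the eigenvalue bound.

For the control, (15) gives $\|\delta_l\|\,\|h_{l-1}\|\le(C\sqrt p)^{L-1}$ for every input. By (5) and Cauchy–Schwarz, $|\Theta^{\rm con}|\le Cp^{L-2}$, which is at most $C\gamma$ when $L\ge3$. ∎

In Setting B, the inequalities $p\ge\rho\ge n^{-1/2}$ give $\varepsilon^4/p\le C\big(\rho^3+(r\log n)^{4/3}n^{-1/6}\big)$. This tends to zero for $r\le n^{1/9}$, as stated after the theorem.

## D. Proof of Training Convergence

*Proof of Thm. 5.6.* We first show that the rescaled mask acts on every update as the constant graphon does. Precisely, w.h.p.
$$\sup_Q\|(p^{-1}M_l-\mathbf 1)\circ Q\|=o(1), \tag{16}$$
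where $Q$ ranges over the matrices $Q_k(\Gamma^1,\dots,\Gamma^k)$, $k\le K$, of all admissible sequences.

By Lemma A.1, applied to the new optimizer, it suffices to treat a deterministic set of $\exp(O(n\log n))$ matrices with entries in $[-B,B]$. By (8), replacing $M_l$ with $M_l^0$ costs at most $B\|Z\|/p=o(1)$. For fixed $Q$ and unit vectors $\xi,\zeta$, Hoeffding's inequality gives
$$\mathbb P\Big(\big|\langle\xi,T_{(p^{-1}M_l^0-\mathbf 1)\circ Q}\,\zeta\rangle\big|>n^{-1/4}\Big)\le2\exp\big(-2p^2n^{3/2}/B^2\big).$$
Take a union bound over $Q$ and over two $1/4$-nets of the unit sphere, each of size at most $9^n$. The operator norm is at most twice the maximum over these nets, so (16) follows.

Next we check that (16) applies along the masked runs. Suppose the iterates before step $k$ have bounded norm. Then the gradients up to step $k$ are admissible. By (16), iterate $k$ equals the decayed starting point, plus a matrix with entries in $[-B,B]$, plus a term of norm $o(1)$. By induction, all iterates have norm at most $C$.

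Let $\bar W^k$ be the iterates of the unmasked optimizer started from $\Delta$. They satisfy $\|\bar W_l^k\|_\infty\le2B$. Let $d_k$ be the largest distance, in $\|\cdot\|$, between corresponding layers of the ticket run and of this run up to step $k$. By (13), $d_0\le C\sqrt\beta$.

Lemma B.1, the Lipschitz property of $\ell'$ and the identity $\|uv^\top\|_{\rm HS}=\|u\|\|v\|$ give $\|\Gamma_l^j-\bar\Gamma_l^j\|_{\rm HS}\le Cd_{j-1}$. Hence
$$\|Q_k(\Gamma_l^1,\dots,\Gamma_l^k)-Q_k(\bar\Gamma_l^1,\dots,\bar\Gamma_l^k)\|\le\Lambda\sum_{j\le k}\|\Gamma_l^j-\bar\Gamma_l^j\|_{\rm HS}\le CK\Lambda\,d_{k-1}.$$
With (16), this gives $d_k\le(1+CK\Lambda)d_{k-1}+o(1)$. So $d_K\le C'\sqrt\beta$ for large $n$.

The same induction, starting from (14), shows that the dense run stays within $C'\sqrt\beta$ of $\bar W^k$. Lemma B.1(ii) now proves the first claim.

For the control, start the comparison run from $\bar W^0=0$. At zero weights, $\bar h_{l-1}=0$ for $l\ge2$, and $\bar\delta_1=0$ because $L\ge2$. All gradients therefore vanish, and $Q_k(0)=0$ keeps the run at zero. The same induction, starting from (15), proves the second claim. ∎
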